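# Parity and the Complexity of Integer Loading on Interconnected Rings

Claude

*Autonomous unpublished manuscript*

ABSTRACT *We study the loading problem with integer demand splitting on interconnected rings. Suppose that every block of the network has a bounded number of hubs (nodes of degree at least three), with any number of rings passing through them. Then Eulerian instances can be decided, and any instance can be routed within one unit of the optimal load, in randomized polynomial time. For two hubs per block the algorithm is deterministic. Removing the last unit multiplies the time by $2^\gamma$, where $\gamma$ is the largest cycle rank of a block, and the base 2 is optimal under the strong exponential time hypothesis. On any class of networks closed under minors and subdivisions, the exact problem is solvable in randomized polynomial time if $\gamma$ is bounded, and is strongly NP-hard otherwise.*

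## 1. Introduction

An instance of the integer loading problem consists of a connected undirected network $G=(V,L)$, possibly with parallel links, and a set $K$ of demands. Demand $k$ asks for $r_k$ units between two distinct nodes $o(k)$ and $d(k)$, called *terminals*. A *routing* assigns a path to each unit, and units of the same demand may take different paths. The load $g(l)$ is the number of units using link $l$. The problem is to compute

$$(P)\qquad z=\min_{\text{routings}}\ \max_{l\in L} g(l).$$

In the feasibility version we are given capacities $c_l$ and look for a routing with $g\le c$. The data are nonnegative integers written in binary, and a routing is written as a list of paths with multiplicities. Let $r(v)$ be the total demand ending at $v$. A node $v$ is *even* if $r(v)$ plus the total capacity of its links is even. An instance is *Eulerian* if all its nodes are even.

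When $G$ is a ring, (P) is the problem of sizing a SONET ring with integer demand splitting. Lee and Chang [9] find a routing within one unit of the optimum, and Myung [11] removes the last unit. He observes that an improved routing must change every load by an even amount, rounds the constraints accordingly, and obtains a polyhedron with integral vertices. Other exact methods appear in [5, 16, 18]. Transport networks, however, consist of many rings that meet in hub offices, and one wants to know on which networks these two results survive.

Okamura and Seymour [13] solved Eulerian instances on planar networks with all terminals on one face, and Frank [5] allowed odd nodes on that face. Without a parity assumption this case is NP-complete (Schwärzler [17]), as is the series-parallel case (Nishizeki et al. [12]). Chakrabarti et al. [1] solve the Eulerian series-parallel instances whose demand pattern makes the cut condition sufficient. For arbitrary demands the cut condition is already insufficient on two rings with a common path. Ganian and Ordyniak [6] treat networks with few cycles or few nodes of high degree, but with unit capacities.

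We measure a network by two numbers, each maximized over its blocks. The *ring number* $\gamma$ is the number of links minus the number of nodes plus one. The *hub number* is the number of nodes of degree at least three in the block. In this paper we prove the following.

- For a fixed bound on the hub number, Eulerian instances can be decided in randomized polynomial time, whatever the ring number. The algorithm is deterministic for two hubs. It also applies when the paths between hubs are replaced by planar networks of the Okamura–Seymour type.
- Under the same bound, a routing of load at most $z+1$ can be found in randomized polynomial time, and an optimal one in $2^\gamma$ times that time. The strong exponential time hypothesis (SETH) [7] rules out any smaller base, even for two hubs.
- On every class closed under minors and subdivisions whose ring number is unbounded, (P) is strongly NP-hard. This completes the classification of (P) on such classes.
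- If such a class has unbounded hub number and does not contain all rings of rings, then even Eulerian instances are strongly NP-complete.

Replacing one side of a two-node cut by an extra link or demand is a known device [2, 14]. There it is applied when no demand joins the two sides. Here any number of demands may do so, and parity turns their interaction into a matching problem. Our proximity proof follows the scheme of Cook et al. [3], as used for matchings in [8]. Storing truth values in the parity of unused capacity is in the spirit of [17].

## 2. An algorithm for the Eulerian version of the problem

Let $H$ be a set of $\eta\ge2$ nodes, called *hubs*. A *hub decomposition* is a partition of $L$ into connected subgraphs $G_e$, $e\in E$, called *pieces*, with the following properties. Each piece contains exactly two hubs, and different pieces share only hubs. Each piece can be drawn in a disc without crossings, with its hubs and terminals on the boundary and the two hubs consecutive. In particular, a path between two hubs can be a piece.

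We are given an Eulerian instance and a hub decomposition. The number $\eta$ is fixed, while $|E|$ is arbitrary. We may assume that no hub is a terminal. Indeed, the demands at a hub $a$ can be moved to a new node, joined to $a$ with capacity $r(a)$ and to another hub with capacity 0. This adds a piece and keeps the instance Eulerian.

Fix an order of $H$. List the hubs and terminals of a piece in boundary order as $v_0,\dots,v_m$, where $m$ depends on $e$ and $v_0<v_m$ are its *left* and *right* hubs. A demand is *local* if its ends lie in one piece, and *long* otherwise. The following condition is necessary for feasibility and can be tested by minimum cut computations.

**(C)** For each piece and $1\le i\le j<m$, every cut of $G_e$ separating $\{v_i,\dots,v_j\}$ from the other listed nodes has capacity at least the total demand with exactly one end in $\{v_i,\dots,v_j\}$.

For $1\le i\le m$, *split* $i$ is the partition into $\{v_0,\dots,v_{i-1}\}$ and $\{v_i,\dots,v_m\}$. Let $\kappa_{ei}$ be the minimum capacity of a cut of $G_e$ inducing split $i$, minus the total local demand separated by this split. It may be negative.

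Each end of a long unit chooses the left hub (0) or the right hub (1) of its piece. For a long demand $k$ and $\sigma\in\{0,1\}^2$, the variable $x_{k\sigma}$ counts the units that make the choices $\sigma$. For a terminal $v$, let $n_v$ be the number of long units ending at $v$. We use three linear functions of $\mathbf x$:

- $\rho_v(\mathbf x)$ counts the long ends at $v$ that choose the right hub;
- $s_{ei}(\mathbf x)$ counts the long ends in $G_e$ that split $i$ separates from their chosen hubs;
- $D_{ab}(\mathbf x)$ counts the long units whose chosen hubs are the distinct hubs $a$ and $b$.

For each piece and each of its terminals $v=v_i$, put

$$\beta_v=\tfrac12(\kappa_{e,i+1}-\kappa_{ei}+n_v),\qquad 
\beta_e=\tfrac12\Big(\kappa_{e1}+\kappa_{em}-\sum_{j=1}^{m-1}n_{v_j}\Big).$$

We introduce a variable $y_{ei}$ for each split and write $\theta_e=\beta_e-y_{e1}-y_{em}$. This will be the number of hub-to-hub paths that the piece lends to the rest of the network. A negative value means that it borrows such paths.

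Let $E_{ab}$ be the set of pieces with hubs $a,b$. Let $A$ be the matrix with one row for each of the $h=\binom\eta2$ pairs of hubs, whose columns are the unit vectors $\mathbf 1_{ab}$ and the vectors $\mathbf 1_{aa'}+\mathbf 1_{a'b}-\mathbf 1_{ab}$ for distinct hubs $a,a',b$. Problem (Q) asks for nonnegative integer vectors $\mathbf x,\mathbf y,\mathbf w$ such that

$$\sum_\sigma x_{k\sigma}=r_k\quad\text{for each long demand }k,\tag{1}$$

$$y_{e,i+1}-y_{ei}+\rho_v(\mathbf x)=\beta_v\quad\text{for each terminal }v=v_i\text{ of each }G_e,\tag{2}$$

$$\sum_{e\in E_{ab}}\theta_e-D_{ab}(\mathbf x)=(A\mathbf w)_{ab}\quad\text{for each pair }ab.\tag{3}$$

Let $n$ be the number of terminals, $N$ the number of variables, and $\Delta=N(h+1)!\,(4n+2)^{h+1}$. The first procedure solves (Q). Its two matching programs are given in the proof of Lemma 4.

**Algorithm Phase 1;**

**begin**
&emsp;**if** (C) fails **then** report infeasibility;
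&emsp;**if** $\eta=2$ **then** solve (Q) by one minimum cost matching program;
&emsp;**else begin**
&emsp;&emsp;find a nonnegative real solution $(\bar{\mathbf x},\bar{\mathbf y},\bar{\mathbf w})$ of (1)–(3);
&emsp;&emsp;**for** each $k,\sigma$ **do** fix $x^0_{k\sigma}:=\max\{0,\lceil\bar x_{k\sigma}\rceil-\Delta\}$ units to the choices $\sigma$;
&emsp;&emsp;solve (Q) for the other units by a matching program with $h$ extra rows;
&emsp;**end;**
&emsp;**if** any of these steps finds no solution **then** report infeasibility;
**end;**

Write $\theta_e^+=\max\{\theta_e,0\}$ and $\theta_e^-=\max\{-\theta_e,0\}$. A solution of (Q) defines the following auxiliary instances.

The network of $I_e$ is $G_e$ with a new *closing link* of capacity $\theta_e^-$ between its hubs. Its demands are the local demands of $G_e$, one unit between each long end in $G_e$ and its chosen hub, and $\theta_e^+$ units between the two hubs.

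The network of $I_H$ is the complete graph on $H$. The pair $ab$ has capacity $\sum_{e\in E_{ab}}\theta_e^+$ and demand $D_{ab}(\mathbf x)+\sum_{e\in E_{ab}}\theta_e^-$.

**Algorithm Phase 2;**

**begin**
&emsp;route $I_H$ and each $I_e$;
&emsp;replace each use of a link $ab$ in $I_H$ by a different one of the hub-to-hub paths routed in the instances $I_e$, $e\in E_{ab}$;
&emsp;use the resulting walks to replace all uses of closing links, and to join the chosen hubs of the long units;
&emsp;shorten all walks to paths;
**end;**

## 3. Proof of the correctness of the algorithm

We use three published results. A *matching program* is a system $M\xi=b$ in integer variables, with optional lower and upper bounds, where each column of the integer matrix $M$ has 1-norm at most 2.

**(T1)** An Eulerian instance on a planar network with all terminals on the outer face is feasible if and only if every cut has capacity at least the demand crossing it [13]. In a connected network it suffices to check the cuts whose two sides are connected.

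**(T2)** A linear function can be minimized over a matching program in polynomial time (Edmonds and Johnson; see [15, Theorem 36.1]).

**(T3)** A matching program with bounded variables and a fixed number of extra equations, whose coefficients are bounded by a constant, can be solved in randomized polynomial time [8, Theorem 3].

A solution returned by (T3) can be checked. Thus our only possible error is to overlook a solution, and repetition makes its probability exponentially small. We begin with four preliminary results.

**Lemma 1** *(i) Adding the same amount to the capacity of a link and to the demand between its ends does not affect feasibility.*
*(ii) On the complete graph on $H$, demands $\mathbf q$ can be routed within capacities $\mathbf p$ if and only if $\mathbf p-\mathbf q=A\mathbf w$ for some integer vector $\mathbf w\ge0$.*

**Proof:**
For (i), it suffices to add one unit at a link $l$. A routing of the old instance clearly extends. Conversely, remove the added unit from a routing of the new instance, and let $R$ be its path. If $l$ still exceeds its old capacity, then $R$ avoids $l$, and we divert one unit from $l$ onto $R$.

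For (ii), the incidence vector of an $a$–$b$ path minus $\mathbf 1_{ab}$ is a telescoping sum of columns of $A$, and unused capacity is a sum of unit columns. Conversely, let $\mathbf p-\mathbf q=A\mathbf w$. In each column of $A$, read the positive entries as capacities and the negative entry as a demand. This gives a feasible instance. Summing with multiplicities $\mathbf w$ gives a feasible instance $(\mathbf p',\mathbf q')$ with $\mathbf p'-\mathbf q'=\mathbf p-\mathbf q$, and (i) applies. □

**Lemma 2** *All $\beta_v$ and $\beta_e$ are integers. Let $\mathbf x$ be an integer solution of (1). Then the parity of $\kappa_{ei}-s_{ei}(\mathbf x)$ does not depend on $i$. Moreover, (2) holds for $G_e$ if and only if $\kappa_{ei}-s_{ei}(\mathbf x)-2y_{ei}$ does not depend on $i$, and in that case*

$$\kappa_{ei}-s_{ei}(\mathbf x)-\theta_e=2y_{ei}\quad\text{for all }i.\tag{4}$$

**Proof:**
Modulo 2, the capacity of a cut is the sum of the capacities at the nodes on one side. Since the nodes other than hubs are even, the capacities of cuts inducing splits $i$ and $i+1$ differ by $r(v_i)$ modulo 2. Subtracting the local demands gives $\kappa_{e,i+1}-\kappa_{ei}\equiv n_{v_i}\pmod 2$. Hence $\beta_v$ and $\beta_e$ are integers.

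By the definition of $s_{ei}$,

$$s_{e,i+1}-s_{ei}=2\rho_{v_i}-n_{v_i},\qquad s_{e1}+s_{em}=\sum_j n_{v_j}.$$

The first identity gives the parity statement and the equivalence. By the second, the average of $\kappa_{ei}-s_{ei}-2y_{ei}$ over $i=1$ and $i=m$ is $\theta_e$. This gives (4). □

**Lemma 3** *If (Q) has a solution, then it has one within distance $\Delta$, in each coordinate, of any given nonnegative real solution of (1)–(3).*

**Proof:**
Let $\xi$ solve (Q), and let $\bar\xi$ be the real solution. Call a vector *conformal* if each of its nonzero entries has the sign of the same entry of $\bar\xi-\xi$. By (1), $\bar\xi-\xi$ is a positive combination of conformal *elementary* vectors. These are the vectors that move one unit from some $x_{k\sigma}$ to some $x_{k\sigma'}$, and the signed unit vectors of the variables in $\mathbf y$ and $\mathbf w$.

The image of an elementary vector in the rows (2) has at most two nonzero entries, each $\pm1$. Its image in the rows (3) has entries of absolute value at most 2.

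Suppose that a nonempty positive combination of elementary vectors has image zero in (2). We show that the same holds for a nonempty sum of at most $2n+1$ of them, with repetitions allowed. This is clear if one image is zero. Otherwise, consider the set consisting of $0$ and the vectors $\pm\mathbf 1_v$, for the rows $v$ touched by the images. Every touched row has entries of both signs. Hence from $\pm\mathbf 1_v$ we can add an image that cancels this entry, and we stay in the set. If we reach $0$, then some image has a single nonzero entry, and we continue by adding it. The walk repeats a vector within $2n+1$ steps, which gives the required sum.

Subtract the largest multiple of this sum that keeps the coefficients nonnegative, and repeat. We obtain $\bar\xi-\xi=\sum_j\mu_j\zeta^j$ with $\mu\ge0$. Each $\zeta^j$ is integral and conformal, has entries of absolute value at most $2n+1$, and has image zero in (1) and (2).

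Let $W$ be the matrix of the images of the $\zeta^j$ in (3). It has $h$ rows and entries of absolute value at most $4n+2$. By Cramer's rule, the cone $\{\mu\ge0:W\mu=0\}$ is generated by integer vectors with at most $h+1$ nonzero entries, each at most $h!(4n+2)^h$. Together with Carathéodory's theorem, this gives

$$\bar\xi-\xi=\sum_{j=1}^{N}\lambda_j\phi^j,\qquad\lambda\ge0,$$

where each $\phi^j$ is integral and conformal, has image zero in (1)–(3), and has entries of absolute value at most $\Delta/N$. The vector $\xi+\sum_j\lfloor\lambda_j\rfloor\phi^j$ lies between $\xi$ and $\bar\xi$ in each coordinate. It is the required solution. □

**Lemma 4** *If (C) holds, Phase 1 solves (Q) in randomized polynomial time, and in deterministic polynomial time when $\eta=2$.*

**Proof:**
Let $\eta=2$. Then (3) says that $\sum_e\theta_e\ge\sum_k(x_{k,01}+x_{k,10})$. Let $\rho'_k,\rho''_k\in[0,r_k]$ count the units of demand $k$ that choose the right hub at $o(k)$ and at $d(k)$. Given these numbers, the least possible value of $x_{k,01}+x_{k,10}$ is $|\rho'_k-\rho''_k|$. Write (2) in the new variables, add the equations $\rho'_k-\rho''_k=\delta_k^+-\delta_k^-$ with $\delta_k^\pm\ge0$, and minimize

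$$\sum_e(y_{e1}+y_{em})+\sum_k(\delta_k^++\delta_k^-).$$

This is a matching program, so (T2) applies. Problem (Q) is solvable exactly when the minimum is at most $\sum_e\beta_e$.

Let $\eta>2$. By Lemma 3, we may require $\mathbf x\ge\mathbf x^0$, $\mathbf y\le\bar{\mathbf y}+\Delta$ and $\mathbf w\le\bar{\mathbf w}+\Delta$. Since $0\le\bar x_{k\sigma}-x^0_{k\sigma}\le\Delta$, at most $N\Delta$ units remain unfixed. This number is polynomial for fixed $\eta$. Give each of these units six 0–1 variables with

$$p_{00}+p_{01}+\rho'=1,\qquad p_{00}+p_{10}+\rho''=1,\qquad p_{01}+p_{10}+p_*=1.$$

At most one of $p_{00},p_{01},p_{10}$ equals 1. The system therefore has four solutions, one for each choice $\sigma$, and the indicator of the choice 11 is $1-p_{00}-p_{01}-p_{10}$. Express (2) through $\rho',\rho''$ and (3) through the $p_\sigma$. Outside (3), each variable occurs in at most two equations, with coefficients $\pm1$. In the $h$ rows (3), the coefficients have absolute value at most 2. Hence (T3) applies. □

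We can now prove the main algorithmic result.

**Theorem 5** *Fix $\eta$. Given an Eulerian instance and a hub decomposition with $\eta$ hubs, Phases 1 and 2 decide feasibility, and find a routing if one exists, in randomized polynomial time. For $\eta=2$ they are deterministic.*

**Proof:**
In view of Lemma 4, correctness follows from two claims.

**Claim 1** *If the instance is feasible, then (Q) has a solution.*

**Proof:**
Take a routing by simple paths. Let each end of a long unit choose the first hub reached from it. This defines $\mathbf x$.

Call the part of a path between its first and last hub its *middle*. Cutting the middles at hubs gives subpaths, each joining the two hubs of a piece inside that piece. Let $\tau_e$ count these subpaths in $G_e$. Let $\alpha_e$ count the local units of $G_e$ whose middle contains a link. Such a middle joins the two hubs of $G_e$, and all other local units of $G_e$ stay inside $G_e$. On the complete graph on $H$, the middles route the demands $D_{ab}+\sum_{E_{ab}}\alpha_e$ within the capacities $\sum_{E_{ab}}\tau_e$.

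A cut of $G_e$ inducing split $i$ is crossed by the $\tau_e$ subpaths and by $s_{ei}$ end parts of long paths. It is also crossed by all but at most $\alpha_e$ of the local units that the split separates. Hence $\kappa_{ei}-s_{ei}\ge\tau_e-\alpha_e$. Define

$$2y_{ei}=\kappa_{ei}-s_{ei}-\min_j(\kappa_{ej}-s_{ej}).$$

By Lemma 2, $\mathbf y$ is a nonnegative integer vector, (2) holds, and $\theta_e=\min_j(\kappa_{ej}-s_{ej})\ge\tau_e-\alpha_e$. Lemma 1(ii) and the unit columns of $A$ now provide $\mathbf w$ satisfying (3). □

**Claim 2** *If (C) holds and (Q) has a solution, then Phase 2 produces a routing within the capacities.*

**Proof:**
The instance $I_H$ is feasible by (3) and Lemma 1(ii).

For $I_e$, draw the closing link along the boundary of the disc between the two hubs. A cut with connected sides divides $v_0,\dots,v_m$ into two cyclic intervals, one of which may be empty. If it does not separate the hubs, its capacity is sufficient by (C). Otherwise it induces some split $i$, and its capacity exceeds the demand crossing it by at least

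$$\kappa_{ei}+\theta_e^--s_{ei}-\theta_e^+=2y_{ei}\ge0.$$

All nodes of $I_e$ other than the hubs are even. For a minimum cut inducing split 1, the excess is exactly the even number $2y_{e1}$. Each side of this cut contains one hub, so the hubs are even too. By (T1), $I_e$ is feasible.

The $\theta_e^+$ paths lent by a piece lie in $G_e$, because its closing link has capacity 0 when $\theta_e^+>0$. Thus the paths of $I_H$ become walks in $G$. The demands of $I_H$ provide enough walks for the closing links and the long units. Each path of each $I_e$ is used at most once, so no capacity is exceeded. □

It remains to check the running time of Phase 2. The instance $I_H$ is an integer program with a fixed number of path variables, and is solved by [10]. For $I_e$, take a fractional routing with polynomially many paths and fix the integer parts of the path values. The remainder is Eulerian, satisfies the cut condition, and has polynomially many units. After lowering needlessly large capacities by even amounts, we route it by the constructive proof in [13]. Finally, each substitution pairs two lists of paths with multiplicities. Greedy pairing gives a list no longer than the two together. □

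**Corollary 6** *For a fixed bound on the hub number, the following can be done by a randomized algorithm, and by a deterministic one if the bound is 2:*
*(i) decide and route Eulerian instances in polynomial time;*
*(ii) find a routing of maximum load at most $z+1$ in polynomial time; and*
*(iii) solve (P) in time $2^\gamma$ times a polynomial.*

**Proof:**
All simple paths between two nodes enter and leave the same blocks at the same nodes. An instance therefore splits into independent instances on the blocks. The links of a block at one node form a cut of $G$, so these instances are Eulerian if the original one is. Single links are checked directly. In any other block, take as hubs the nodes of degree at least three, or any two nodes if the block is a ring. The paths between consecutive hubs form a hub decomposition. This proves (i).

For (ii), give each link capacity $U$. The number of odd nodes is even, so a spanning tree contains a set of links having odd degree exactly at these nodes. Raising their capacities by one gives an Eulerian instance, which is feasible whenever $U\ge z$. Binary search finds a value $U$ for which this instance is feasible, while either $U=0$ or the instance for $U-1$ is infeasible. Then $U\le z$, and the routing found has load at most $U+1$.

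For (iii), it suffices to test given capacities on one block and use binary search. In any routing, the set $J$ of links with odd load has odd degree exactly at the nodes with odd $r(v)$. These sets form a coset of the cycle space, so there are at most $2^\gamma$ of them. For each $J$, round the capacities down to odd numbers on $J$ and to even numbers elsewhere. Discard $J$ if a capacity becomes negative. The resulting instances are Eulerian, and the given instance is feasible exactly when one of them is. □

## 4. Proof of the hardness results

Four families of networks are needed.

- The *bond* $B_p$ has two nodes and $p$ parallel links.
- The *necklace* $N_p$, $p\ge3$, is a cycle of length $p$ with every link doubled. Its subdivisions are the rings of rings.
- The *fan* $F_p$ is a path on $p$ nodes together with one node joined to all of them.
- The *bouquet* $Q_p$ has nodes $a,b,u_1,\dots,u_p$. Each $u_i$ is joined to $a$ by two links and to $b$ by one.

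The path replacing a link in a subdivision is called a *segment*.

Both reductions start from a CNF formula with $q\ge2$ variables and nonempty clauses $C_1,\dots,C_m$, where $m\ge2$ and no clause contains a variable twice. They produce feasibility instances with polynomially bounded numbers. Such an instance reduces to (P). Put $U=\max_l c_l$ and add $U-c_l$ units of demand between the ends of each link $l$. By Lemma 1(i), feasibility is then equivalent to $z\le U$.

The first reduction uses rings with demands between opposite nodes, as in [16].

**Lemma 7** *Let a ring have links $l_1,\dots,l_{2k}$ in cyclic order, and demand $2M$ between every two opposite nodes. Let $\delta_1,\dots,\delta_{2k}$ be integers of equal parity with $\delta_{i+k}=-\delta_i$ and $|\delta_i|\le M$. Then some routing has load $kM+\delta_i$ on each $l_i$.*

**Proof:**
For $1\le i\le k$, put $\epsilon_i=(\delta_{i+1}-\delta_i)/2$. Send $M+\epsilon_i$ units along $l_{i+1},\dots,l_{i+k}$, and $M-\epsilon_i$ units along the other half of the ring. For $j\le k$, the load of $l_j$ is $kM+\sum_{i<j}\epsilon_i-\sum_{i\ge j}\epsilon_i=kM+\delta_j$. The loads of opposite links add up to $2kM$. □

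**Theorem 8** *Problem (P) is strongly NP-hard on subdivisions of bonds, and on subdivisions of necklaces. Unless SETH fails, it cannot be solved on subdivisions of bonds in time $(2-\varepsilon)^\gamma$ times a polynomial, for any $\varepsilon>0$.*

**Proof:**
Let $\omega$ be the word $1,2,\dots,m,m,\dots,2,1$. We label the links by clause numbers and choose a family $\mathcal R$ of rings of even length.

For a bond, take $q+1$ segments, each labelled $\omega$. Assign the variables to $q$ of them, and let $\mathcal R$ consist of all unions of two segments.

For a necklace, take the least odd $p\ge q$ and label each segment $\omega\omega$. Of each two parallel segments, call one upper and one lower, and assign the variables to $q$ upper segments. Let $\mathcal R$ consist of the $p$ small rings and the $p+1$ long rings that use at most one lower segment.

Let $Z_j$ be the set of links with label $j$. Each segment has $t$ links in $Z_j$, where $t=2$ for the bond and $t=4$ for the necklace. In both cases $\mathcal R$ spans the cycle space modulo 2. A subgraph with all degrees even is a union of segments. We let it assign *true* to the variables whose segments it contains. Every truth assignment arises in this way.

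**Claim 3** *(a) Opposite links of a ring in $\mathcal R$ have the same label, and any two links of $Z_j$ are connected by a chain of such opposite pairs.*
*(b) Every path between opposite nodes of $R\in\mathcal R$ has at least $|R\cap Z_j|/2$ links in $Z_j$.*

**Proof:**
Each ring reads as an even number of copies of $\omega$, so opposite links have equal labels. In the bond, the first occurrence of $j$ on one segment is opposite to the second occurrence on every other segment. There are at least three segments, so (a) follows.

In the necklace, an upper and a lower link at the same position are opposite to a common link on two long rings. It thus suffices to connect positions. Number the copies of $\omega$ around the necklace by $a\in\mathbb Z_{2p}$, with $2i$ and $2i+1$ on the $i$th small ring. Let $(a,\epsilon)$, $\epsilon\in\mathbb Z_2$, be the two occurrences of $j$ in copy $a$. For even $a$, a long ring and then a small ring lead from $(a,\epsilon)$ through $(a+p,\epsilon)$ to $(a+p-1,\epsilon+1)$. Since $p$ is odd, $(p-1,1)$ has order $2p$ in $\mathbb Z_{2p}\times\mathbb Z_2$. We therefore reach all positions with even $a$, and the others are opposite to these.

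For (b), first let $R$ consist of two segments. A path between opposite nodes is either a half of $R$ or contains a whole segment outside $R$. In both cases it has at least $t$ links in $Z_j$. If $R$ is a long ring, identify parallel segments. The path becomes a walk between opposite nodes of one ring, and so it covers a half of that ring. □

Let $s$ be the number of segments. Give each link of $Z_j$ a bit as follows. On the segment of a variable occurring positively in $C_j$, all $t$ bits are 1. For a negative occurrence they are all 0. On every other segment, half are 1 and half are 0. A link is a *mismatch* of a subgraph if its bit differs from its incidence value in that subgraph.

If an even subgraph makes $f_j$ literals of $C_j$ false, it has $\frac t2(s-|C_j|)+tf_j$ mismatches in $Z_j$. Hence it satisfies $C_j$ exactly when this number is at most

$$d_j=\tfrac t2\,(s+|C_j|-2).$$

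The sum of the bits on $Z_j$ has the parity of $d_j$. Adding an even number to one bit in each $Z_j$, we obtain an integer vector $\mathbf b$ that agrees with the bits modulo 2 and has sum $d_j$ on $Z_j$.

Let $M$ be the least even integer greater than $|L||\mathcal R|+|L|+\|\mathbf b\|_1$. For every $R\in\mathcal R$, put a demand $2M$ between every two opposite nodes of $R$. Set

$$g^0(l)=M\sum_{R\ni l}|R|/2,\qquad c_l=g^0(l)+b_l\ge0.$$

**Claim 4** *This instance is feasible if and only if the formula is satisfiable.*

**Proof:**
Let $g\le c$ be the load of a routing. All demands are even, so the links of odd load form an even subgraph. Since $g^0$ is even, $g(l)\le c_l-1$ at each mismatch of this subgraph. By Claim 3(b), the sum of $g$ over $Z_j$ is at least that of $g^0$. Thus $Z_j$ has at most $d_j$ mismatches, and all clauses are satisfied.

Conversely, take an even subgraph that satisfies the formula. Obtain $\mathbf b'$ from $\mathbf b$ by subtracting 1 at each mismatch. Its sum over each $Z_j$ is nonnegative. Write the subgraph as a sum modulo 2 of rings in $\mathcal R$. For each ring $R$ in this sum, let $\delta^R$ be $+1$ on one half of $R$ and $-1$ on the other half. For the remaining rings let $\delta^R=0$. Then $\delta=\sum_R\delta^R$ is congruent to $\mathbf b'$ modulo 2 and has sum zero on each $Z_j$.

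Suppose that $\delta_l>b'_l$ for some $l\in Z_j$. Then $\delta_{l'}\le b'_{l'}-2$ for some $l'\in Z_j$. Take a shortest chain of opposite pairs from $l$ to $l'$. For each pair, in the vector $\delta^R$ of its ring, subtract 2 at the earlier link and add 2 at the later one. This lowers $\sum_l\max\{\delta_l-b'_l,0\}$ by 2, and changes each entry of each $\delta^R$ by at most 2.

That sum is initially less than $M$. Repetition therefore ends with $\delta\le\mathbf b'$ and all $|\delta^R_l|\le M$. Applying Lemma 7 to each ring gives a routing with load $g^0+\delta\le c$. □

The construction is polynomial, and for the bond it has $\gamma=q$. An algorithm with base $2-\varepsilon$ would thus decide CNF satisfiability in time $(2-\varepsilon)^q$ times a polynomial, contrary to SETH. □

By Corollary 6, the difficulty on bonds lies entirely in the choice of parities. On fans and bouquets it does not.

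**Theorem 9** *Feasibility of Eulerian instances is strongly NP-complete on subdivisions of fans, and on subdivisions of bouquets.*

**Proof:**
An integer flow for each demand certifies feasibility, so the problem is in NP.

Let $T$ be a path or a star whose $m$ links correspond to the clauses. Let $t_0,t_1,\dots,t_{2m}=t_0$ be a closed walk that traverses each link twice. For each $i\in\mathbb Z_{2m}$, join $t_i$ to a common new node $o$ by two segments $X_i$ and $Y_i$ of $q+1$ links each. The network is a subdivision of a contraction of a fan or a bouquet. Contracted links can be restored with capacities exceeding the total demand. They form a forest, so their parities can be chosen to keep an instance Eulerian. It thus suffices to prove hardness on this network.

For a variable $v\in\{1,\dots,q\}$, let $X_i(v)$ be the node of $X_i$ at distance $v$ from $o$, and let $Y_i(v)$ be the node of $Y_i$ at distance $v$ from $t_i$. For this variable, colour the two steps of the walk across link $j$ by $0,0$ if $v$ occurs positively in $C_j$, by $1,1$ if it occurs negatively, and by $0,1$ otherwise. Create unit demands as follows.

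- If the step from $t_i$ to $t_{i+1}$ has colour 1, create a demand of colour 1 between $X_i(v)$ and $Y_{i+1}(v)$.
- If it has colour 0, create a demand of colour 0 between $Y_i(v)$ and $X_{i+1}(v)$.
- If the steps entering and leaving position $i$ have the same colour, create a demand of the other colour between $X_i(v)$ and $Y_i(v)$.

The demands of $v$ form one cycle with alternating colours. In particular, the number of units equals the number of terminals. Give each link of a segment a capacity equal to the number of terminals on that segment. Give link $j$ of $T$ the capacity $q+|C_j|-2$.

Each unit needs at least $q+1$ segment links. Equality holds only for its direct route through $o$ and its direct route through $T$. The total capacity of the segments is $q+1$ times the number of units. A feasible routing therefore uses only these routes and saturates all segment links.

The two links at a terminal then carry equal loads, so its two units leave in opposite directions. Hence, for each variable, the units routed through $T$ are exactly those of one colour. We take this colour as the truth value of the variable.

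Conversely, every truth assignment defines such a routing. It meets the segment capacities exactly, because the two units of a terminal together cover its segment once. If $f_j$ literals of $C_j$ are false, link $j$ of $T$ has load $q-|C_j|+2f_j$. This is within capacity exactly when $C_j$ is satisfied. Finally, the capacities agree modulo 2 with the loads of any such routing, so the instance is Eulerian. □

The next lemma shows that these families cannot be avoided. It is a standard kind of Ramsey argument, which we include for completeness.

**Lemma 10** *For each $p\ge3$, every 2-connected network with sufficiently many nodes of degree at least three has $N_p$, $F_p$ or $Q_p$ as a minor.*

**Proof:**
After suppressing the nodes of degree two, all degrees are at least three.

Case 1. The network has a cycle $R$ that is sufficiently long in terms of $p$.

An *ear* is a path between distinct nodes of $R$ with no link or inner node on $R$. Call its ends *partners*. By 2-connectivity, each node of $R$ has a partner. If some node has $p$ partners, contracting the interiors of the corresponding ears into it yields $F_p$.

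Otherwise the graph of partners has degrees between 1 and $p-1$, so it has a large induced matching. The ears of this matching are disjoint, since two intersecting ears would create further partners. Order $R$ linearly. By Ramsey's theorem, some $p$ of these ears span intervals that are pairwise disjoint or pairwise intersecting. Disjoint intervals yield $N_p$. For intersecting intervals, all first ends precede all second ends, and contracting the arc that contains the first ends yields $F_p$.

Case 2. There is no such cycle.

A 2-connected graph with a sufficiently long path has a long cycle [4]. Hence a depth-first search tree has depth bounded in terms of $p$, and some node $b$ has at least $2p$ children. By 2-connectivity, $b$ is not the root. Contract its proper ancestors into one node $a$. The subtree $S$ of each child of $b$ is now adjacent to both $a$ and $b$, and to no other node outside $S$.

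Choose an $a$–$b$ path through $S$ and an inner node $u$ of this path. Deleting $u$ does not disconnect the network. A third link at $u$ can therefore be continued within $S$, avoiding $u$, until it first meets the path again. After contractions and deletions, $u$ is joined by two links to one of $a,b$ and by one link to the other. At least $p$ of the subtrees have their double link on the same side, and they yield $Q_p$. □

**Theorem 11** *Let $\mathcal G$ be a class of networks closed under taking connected minors and under subdividing links.*
*(i) If the ring number is bounded on $\mathcal G$, then (P) is solvable on $\mathcal G$ in randomized polynomial time. Otherwise (P) is strongly NP-hard on $\mathcal G$.*
*(ii) Suppose in addition that some necklace is not in $\mathcal G$. If the hub number is bounded on $\mathcal G$, then Eulerian instances on $\mathcal G$ can be decided in randomized polynomial time. Otherwise deciding them is strongly NP-complete.*

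**Proof:**
A 2-connected block of ring number $\gamma$ satisfies $\sum_v(\deg v-2)=2\gamma-2$. A bounded ring number thus implies a bounded hub number, and both positive statements follow from Corollary 6.

Each of the four families is a chain in the minor order. If the hub number is unbounded, Lemma 10 shows that $\mathcal G$ contains all necklaces, all fans or all bouquets. Theorem 9 now gives (ii).

Both $F_p$ and $Q_p$ have $B_p$ as a minor. If the hub number is bounded but the ring number is not, then arbitrarily many segments join the same two hubs, which again gives all bonds. A class of unbounded ring number therefore contains all bonds or all necklaces, and Theorem 8 gives (i). □

We have not determined the complexity of Eulerian instances on subdivisions of necklaces. This is the reason for the extra assumption in (ii).
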